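# A Log-Probabilistic Approach to Empirical Likelihood for U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical likelihood for U-statistics, whose non-convex constraint is usually linearized and calibrated only asymptotically. For non-negative kernels of any degree, we show that the profile likelihood is the value of a tractable convex program if the weights may lose mass. For non-degenerate kernels, this program returns the classical likelihood ratio on an interval that does not shrink with the sample size. We prove a finite-sample, time-uniform version of Wilks' theorem that only requires the kernel to be integrable. We also derive an empirical Bernstein inequality with the optimal iterated-logarithm constant, as well as a sequential test that attains the information-theoretic lower bound on the expected sample size under explicit conditions.

## 1. Introduction

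Many quantities that guide decisions are defined by comparing individuals with one another. Examples include the Gini mean difference of an income distribution, the ranking error of a credit score and the collision probability of a random source. Such quantities are estimated by U-statistics. Their users need confidence bounds that adapt to the data and remain valid when the sample is small, heavy-tailed or inspected repeatedly.

For the mean of a non-negative random variable, empirical likelihood [16] provides such bounds. It amounts to a convex program, satisfies distribution-free deviation inequalities and leads to optimal sequential procedures [1, 8, 15]. To our knowledge, it has remained open whether these properties extend to U-statistics of higher degree.

Throughout, $X_1,X_2,\dots$ are independent samples from a distribution $\mathbb P$ on a measurable space $\mathcal X$, and $h:\mathcal X^m\to[0,\infty)$ is a symmetric measurable kernel with mean $\theta=\mathbb E[h(X_1,\dots,X_m)]\in(0,\infty)$. The kernel is *non-degenerate* if $h_1(X_1)=\mathbb E[h\mid X_1]$ is not almost surely constant. For $N\ge m$ and $I\subseteq[N]$ with $|I|=m$, we write $h_I$ for the value of $h$ at $(X_i)_{i\in I}$. Weights $w\in\mathbb R^N_{++}$ induce a reweighted U-statistic and a *log-loss*,
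$$
U_N(w)=\binom Nm^{-1}\sum_{|I|=m}h_I\prod_{i\in I}w_i,\qquad L(w)=-\sum_{i=1}^N\log w_i .
$$
We write $\bar w$ for the average weight and $\hat\theta_N=U_N(\mathbf 1)$ for the usual U-statistic.

**Definition 1 (Empirical likelihood).** For $t>0$, the classical and the relaxed log-likelihood ratios are
$$
\ell^{=}_N(t)=\inf\{L(w):\bar w=1,\ U_N(w)=t\},\qquad
\ell_N(t)=\min\{L(w):\bar w\le1,\ U_N(w)\le t\}.
$$

The classical ratio [10, 22] cannot satisfy a distribution-free tail bound. Indeed, if $m=1$ and $h(X_1)$ is Bernoulli with mean $\theta<1$, then $\ell_N^=(\theta)=\infty$ with probability at least $\theta^N$. The relaxed ratio lets mass escape to an unobserved outcome at which the kernel vanishes. This is the standard remedy for means [8, 21].

Two further obstacles appear when $m\ge2$. First, $U_N$ is not convex in $w$. Second, the null hypothesis $\theta\le t$ is not convex in $\mathbb P$, which defeats the usual martingale proofs. For example, if $h$ vanishes on the diagonal, then every Dirac distribution belongs to the null. No bet on a single sample that is fair under the null can then make a profit.

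We overcome both obstacles with an idea that Taskesen, Nguyen, Kuhn and Blanchet [20] introduced for fair logistic regression. They express a non-convex penalty through log-probabilities, which turns the penalized objective into a maximum of reweighted log-losses. This maximum is convex as long as the log-loss can absorb the negative weights. We apply the same device to the penalty $\log U_N(w)$ and find that the absorption condition also yields finite-sample validity.

Our results are threefold.

1. **Convex reformulation:** We show that $\ell_N(t)$ is the value of a convex program in $N$ variables, and we identify a range of $t$ on which it equals $\ell^=_N(t)$.
2. **Finite-sample Wilks theorem:** With probability $1-\alpha$, the ratio $\ell_N(\theta)$ stays below an explicit threshold of size $(1+o(1))(\log(1/\alpha)+\log\log N)$ for all $N$ simultaneously. The kernel may be unbounded or degenerate and may have infinite variance.
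3. **Optimal sequential testing:** We bound the expected sample size of the resulting test of $\theta\le t$. As $\alpha\to0$, the bound is optimal among all tests if the kernel is non-degenerate and $t$ is close enough to $\theta$. If the kernel vanishes at some outcome, it is optimal for all $t<\theta$.

Earlier work falls into three groups. The first group avoids the polynomial constraint through sequential linearization [22] or jackknife pseudo-values [10] and offers asymptotic guarantees. The second group studies concentration. Hoeffding's blocking argument [7] reduces a U-statistic to a mean of $\lfloor N/m\rfloor$ independent terms but inflates the variance. Bernstein inequalities [3] and their empirical versions [13, 17] address this loss for bounded kernels and fixed $N$. Heavy tails can be handled by medians of means under moment assumptions [11], and time-uniform bounds follow from reverse martingales under tail assumptions [12]. The third group develops non-asymptotic likelihood methods for means [1, 8, 14, 15] and the general theory of power-one tests, including lower bounds [2] and existence results for weakly compact null hypotheses [18].

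The present paper is closest to the third group, but it treats a non-linear functional of any degree with an explicit statistic and without topological assumptions. Our proofs borrow the logarithmic substitution of geometric programming [4] as well as Gurvits' polynomial capacity and his strategy of treating one variable at a time [6]. We also use reverse-time maximal inequalities as in [12] and geometric grids as in [5]. The principle that the upper tail of a positive polynomial becomes benign once a few variables may be discarded is familiar from the deletion method [9].

## 2. Penalized Empirical Likelihood

Consider the penalized log-loss $L(w)+\eta\log U_N(w)$ with $\eta\ge0$, and parametrize weights with $\bar w=1$ by logits, $w_i=Ne^{u_i}/\sum_je^{u_j}$. By the Gibbs variational principle, the penalized log-loss is a maximum, over distributions $\pi$ on the $m$-subsets of $[N]$, of the functions
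$$
\text{const}(\pi)-\sum_{i=1}^N\Big(1-\eta\sum_{I\ni i}\pi_I\Big)\log w_i .
$$
Each of them is a reweighted log-loss with total weight $N-m\eta$ and is therefore convex in $u$ if $\eta\le N/m$. This is the counterpart of the condition on the fairness penalty in [20, Theorem 1]. For $0<\eta\le N/m$ we define
$$
G_N(\eta)=\inf_{w>0,\ \bar w=1}\frac{U_N(w)^\eta}{\prod_iw_i}
=\inf_{w>0}\frac{U_N(w)^\eta\,\bar w^{\,N-m\eta}}{\prod_iw_i},\tag{1}
$$
where the equality holds by scale invariance, and we set $G_N(0)=1$. We also introduce the empirical and the true *capacity*
$$
c_N=G_N(N/m)^{m/N},\qquad
c(\mathbb P)=\inf_\varphi\ \mathbb E\big[h(X_1,\dots,X_m)\,e^{\varphi(X_1)+\dots+\varphi(X_m)}\big],
$$
where $\varphi$ ranges over all bounded measurable functions with $\mathbb E[\varphi(X_1)]=0$.

**Theorem 1 (Convex reformulation).** *Let $t>0$.*

*(i) The ratio $\ell_N(t)$ is the optimal value of the convex program*
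$$
\min_{u\in\mathbb R^N}\Big\{-\sum_iu_i\ :\ \sum_ie^{u_i}\le N,\ \ \sum_{|I|=m}h_I\,e^{\sum_{i\in I}u_i}\le\binom Nm t\Big\},\tag{2}
$$
*and it admits the dual representation*
$$
\ell_N(t)=\max_{0\le\eta\le N/m}\ \log G_N(\eta)-\eta\log t.\tag{3}
$$

*(ii) If $c_N<t\le\hat\theta_N$, then $\ell_N(t)=\ell_N^=(t)$.*

*(iii) We have $\limsup_Nc_N\le c(\mathbb P)$ almost surely. If $h$ is non-degenerate, then $c(\mathbb P)<\theta$.*

Problem (2) has one exponential term per sample and one per summand of the U-statistic. For a non-degenerate kernel and any compact subinterval of $(c(\mathbb P),\theta)$, it almost surely solves the classical non-convex problem on that entire subinterval for all large $N$. We make no claim about $\ell_N^=$ outside the range in (ii).

## 3. Distributionally Robust Confidence Bounds

For a likelihood budget $b>0$, define the worst-case U-statistic
$$
\underline\theta_N(b)=\min\{U_N(w):\bar w\le1,\ L(w)\le b\}.
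$$
The feasible set is compact, and $\underline\theta_N(b)\le\theta$ holds if and only if $\ell_N(\theta)\le b$. In view of (3), calibrating $b$ requires control of $G_N(\eta)$. This is provided by our main technical result.

**Theorem 2 (Moment and maximal inequalities).**

*(i) If $0\le\eta\le N/m$, then $\mathbb E[G_N(\eta)]\le\theta^\eta$.*

*(ii) Set $\kappa_N(\eta)=\sqrt{1-m\eta/N}\;e^{-m(m-1)\eta/N}$. For all $\eta,z>0$ we have*
$$
\mathbb P\big[\,\kappa_N(\eta)\,G_N(\eta)\ge z\,\theta^\eta\ \text{ for some }N\ge m\text{ with }N>m\eta\,\big]\le1/z .
$$

Assertion (i) holds even if the $\eta$-th moment of $\hat\theta_N$ is infinite. The absorption condition cannot be dropped. In the Bernoulli example of Section 1, the first infimum in (1) equals $1$ with probability $\theta^N$, which exceeds $\theta^\eta$ for every $\eta>N$.

**Theorem 3 (Finite-sample Wilks theorem).**

*(i) For all $N\ge m$ and $b>1$ we have*
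$$
\mathbb P[\ell_N(\theta)\ge b]\le\big(1+e\lceil b\log(N/m)\rceil\big)e^{-b}.
$$

*(ii) For $\alpha\in(0,1)$, set $a_N=m+2+\log(\log(eN)/\alpha)$ and $b_N(\alpha)=a_N+4\log a_N$. Then*
$$
\mathbb P\big[\,\ell_N(\theta)\ge b_N(\alpha)\ \text{ for some }N\ge m\,\big]\le\alpha .
$$

Thus, $\underline\theta_N(b_N(\alpha))$ is a lower confidence sequence for $\theta$. If $h\le B$, then an upper confidence sequence is obtained from the kernel $B-h$. For $m=1$, the prefactor in (i) can be removed [14]. We do not know whether this is possible for $m\ge2$.

The confidence bound also has a closed-form minorant. Let $\hat\theta_{N,i}$ be the average of $h_I$ over all $I\ni i$, and set
$$
\hat\sigma_N^2=\frac1N\sum_{i=1}^N(\hat\theta_{N,i}-\hat\theta_N)^2,\qquad H_N=\max_{i\in[N]}\hat\theta_{N,i}.
$$

**Proposition 1 (Empirical Bernstein inequality).** *For every sample and every $b>0$ we have*
$$
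\underline\theta_N(b)\ \ge\ \hat\theta_N-m\hat\sigma_N\sqrt{\frac{2b}N}-\frac{mH_N\,b}{N}.\tag{4}
$$
*Hence, with probability at least $1-\alpha$, the right-hand side at $b=b_N(\alpha)$ is at most $\theta$ for all $N\ge m$.*

Every quantity in (4) is observable. If $h$ is bounded, then $\hat\sigma_N^2$ converges almost surely to $\sigma^2=\operatorname{Var}[h_1(X_1)]$. For $\sigma>0$, the width of the confidence sequence is then at most $(1+o(1))\,m\sigma\sqrt{2\log\log N/N}$. By the law of the iterated logarithm for U-statistics [19, Section 5.4], neither this constant nor the coefficient of $\log\log N$ in $b_N(\alpha)$ can be reduced. For $\sigma=0$, we have $\mathbb E[\hat\sigma_N^2]=O(1/N)$, and the width automatically shrinks to the order $b_N(\alpha)/N$ in probability.

## 4. Sequential Testing

Fix $t>0$. A *level-$\alpha$ test* of $\theta\le t$ is a stopping time $\tau$ with $\mathbb Q[\tau<\infty]\le\alpha$ for every distribution $\mathbb Q$ under which $h$ has mean at most $t$. We propose the test
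$$
\tau_\alpha=\inf\{N\ge m:\ell_N(t)\ge b_N(\alpha)\}.
$$
Its performance is governed by the population version of (2), which optimizes over measurable functions $q:\mathcal X\to(0,\infty)$:
$$
K=\inf_q\Big\{-\mathbb E[\log q(X_1)]\ :\ \mathbb E[q(X_1)]\le1,\ \ \mathbb E\Big[h(X_1,\dots,X_m)\prod_{i=1}^mq(X_i)\Big]\le t\Big\}.\tag{5}
$$
We call $x_0\in\mathcal X$ a *null point* if $h(x_0,\cdot)\equiv0$.

**Theorem 4 (Optimal sample size).** *The stopping time $\tau_\alpha$ is a level-$\alpha$ test. If $\theta>t$, then $0<K<\infty$ and*
$$
\limsup_{\alpha\downarrow0}\frac{\mathbb E[\tau_\alpha]}{\log(1/\alpha)}\le\frac1K .
$$
*If, in addition, $t>c(\mathbb P)$ or $h$ has a null point, then every level-$\alpha$ test $\tau$ satisfies $\mathbb E[\tau]\ge\log(1/\alpha)/K$.*

A null point can always be adjoined to $\mathcal X$, and $\tau_\alpha$ remains valid on the enlarged space. Hence, for all $t<\theta$, our test is asymptotically optimal among the tests that do not rule out an unseen outcome at which the kernel vanishes.

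## 5. Examples

**Income Inequality.** The Gini mean difference corresponds to $h(x,x')=|x-x'|$. Proposition 1 gives a variance-adaptive lower confidence sequence for every income distribution with a finite mean. The inequalities in [3, 13, 17] do not apply to unbounded incomes.

**Collision Probability.** Let $\mathcal X=\mathbb N$ and $h(x,x')=\mathbb 1_{\{x=x'\}}$. If $\mathbb P$ is uniform on $d$ symbols and $t=1/(2d)$, then the second constraint in (5) reads $\mathbb E[q(X_1)^2]\le1/2$. Jensen's inequality gives $K=(\log2)/2$. As $\alpha\to0$, our test thus needs at most $(2+o(1))\log_2(1/\alpha)$ samples on average.

A test based on the blocks $h(X_1,X_2),h(X_3,X_4),\dots$ must instead distinguish Bernoulli variables with means $1/d$ and $1/(2d)$, whose relative entropy is at most $(\log2)/d$. By the change-of-measure argument in Section A.3, it needs at least $2d\log_2(1/\alpha)$ samples on average. The gain over blocking is therefore unbounded.

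**Area Under the ROC Curve.** Consider independent samples of sizes $N_0$ and $N_1$ from two classes and a two-sample kernel $h(x,x')\ge0$ with mean $\theta$. Let $U(w,w')$ be the reweighted two-sample statistic, and set
$$
G(\eta)=\inf_{w,w'>0}\frac{U(w,w')^\eta\,\bar w^{\,N_0-\eta}\,(\bar w')^{N_1-\eta}}{\prod_iw_i\prod_jw_j'} .
$$
If $0<\eta\le\min\{N_0,N_1\}$, then the logarithm of the objective is convex in the log-weights, and Proposition A.1 below gives $\mathbb E[G(\eta)]\le\theta^\eta$. Hence, $(\alpha G(\eta))^{1/\eta}$ is a lower confidence bound at level $1-\alpha$. After division by $N_0+N_1$, the condition on $\eta$ bounds the penalty by the smaller group frequency, just as in [20].

## Appendix A. Proofs

We use two standard facts. The U-statistics of an integrable kernel form a reverse martingale and converge almost surely to their mean [19, Chapter 5]. If the kernel takes values in $[0,B]$, then a deviation of size $\delta$ in a given direction has probability at most $\exp(-2\lfloor N/m\rfloor\delta^2/B^2)$ [7]. All infima over weights that define random variables below can be restricted to rational weights and are thus measurable.

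We begin with a general inequality for random polynomials.

**Proposition A.1 (Jensen inequality for capacities).** *Let $X_1,\dots,X_N$ be independent. For $j\in[J]$, let $k_j\ge0$ and $p_j(w)=\sum_{I\subseteq[N]}a_{jI}\prod_{i\in I}w_i$, where $a_{jI}$ is a non-negative integrable function of $(X_i)_{i\in I}$. Then*
$$
\mathbb E\left[\inf_{w>0}\frac{\prod_jp_j(w)^{k_j}}{\prod_iw_i}\right]\le\inf_{w>0}\frac{\prod_j\mathbb E[p_j(w)]^{k_j}}{\prod_iw_i}.
$$

*Proof.* Factors with $k_j=0$ equal $1$ and may be omitted. For a fixed $x\in\mathbb R^J_+$, define
$$
g_x(y)=\inf_{s>0}\ \frac1s\prod_j(x_j+sy_j)^{k_j},\qquad y\in\mathbb R^J_+ .
$$
We claim that $g_x$ is concave. It is finite, non-negative, upper semicontinuous and non-decreasing. Rescaling $s$ shows that it is positively homogeneous of degree one. As the exponents are positive, the set
$$
\{y:g_x(y)\ge1\}=\bigcap_{s>0}\Big\{y:\sum_jk_j\log(x_j+sy_j)\ge\log s\Big\}
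$$
is convex. If $g_x(y)$ and $g_x(y')$ are positive, then this set contains $y/g_x(y)$ and $y'/g_x(y')$, and hence also their convex combination $(y+y')/(g_x(y)+g_x(y'))$. Thus, $g_x(y+y')\ge g_x(y)+g_x(y')$. If one of the two values vanishes, the same inequality follows from monotonicity. Superadditivity and homogeneity prove the claim.

Next, let $p_j^{(i)}=\mathbb E[p_j\mid X_1,\dots,X_i]$, and set
$$
Z_i=\inf_{w>0}\frac{\prod_jp^{(i)}_j(w)^{k_j}}{\prod_lw_l},\qquad i=0,\dots,N .
$$
Fix $i\ge1$ and deterministic weights $w_l$ for $l\ne i$, and write $p_j^{(i)}(w)=x_j+w_iy_j$. The term $x_j$ collects the monomials with $i\notin I$, so by independence it depends only on $X_{<i}=(X_1,\dots,X_{i-1})$. Therefore $p_j^{(i-1)}(w)=x_j+w_i\,\mathbb E[y_j\mid X_{<i}]$. Jensen's inequality gives
$$
\mathbb E[Z_i\mid X_{<i}]\le\frac{\mathbb E[g_x(y)\mid X_{<i}]}{\prod_{l\ne i}w_l}\le\frac{g_x(\mathbb E[y\mid X_{<i}])}{\prod_{l\ne i}w_l}=\inf_{w_i>0}\frac{\prod_jp^{(i-1)}_j(w)^{k_j}}{\prod_lw_l}.
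$$
Taking the infimum over rational $(w_l)_{l\ne i}$ yields $\mathbb E[Z_i\mid X_{<i}]\le Z_{i-1}$. Hence $\mathbb E[Z_N]\le Z_0$. $\square$

### A.1. Proofs of Section 2

*Proof of Theorem 1.* (i) The substitution $w_i=e^{u_i}$ gives (2). By the AM–GM inequality, $\bar w\le1$ implies $L(w)\ge0$, with equality only for $w=\mathbf 1$. If $\hat\theta_N=0$, then both sides of (3) vanish.

Otherwise, write the constraints as $\log\bar w\le0$ and $\log U_N(w)\le\log t$. Both are convex in $u$, and both hold strictly if all $u_i$ are sufficiently negative. By Slater's theorem, $\ell_N(t)$ is the maximum over $\lambda,\eta\ge0$ of
$$
\inf_{w>0}\ L(w)+\lambda\log\bar w+\eta\log U_N(w)-\eta\log t .
$$
Multiplying $w$ by $s>0$ changes this objective by $(\lambda+m\eta-N)\log s$. The infimum is thus $-\infty$ unless $\lambda=N-m\eta$, in which case it equals $\log G_N(\eta)-\eta\log t$. This proves (3).

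(ii) Let $w$ and $\eta$ be optimal for the primal and the dual problem, respectively. If $\eta=N/m$, then $\ell_N(t)=(N/m)\log(c_N/t)<0$, which is impossible. Thus $\lambda>0$, and complementary slackness gives $\bar w=1$. If $\eta>0$, it also gives $U_N(w)=t$. If $\eta=0$, then $\ell_N(t)=0$ and $w=\mathbf 1$, so that $\hat\theta_N=U_N(w)\le t\le\hat\theta_N$. In both cases, $w$ is feasible for the classical problem. As $\ell_N\le\ell_N^=$, the two ratios coincide.

(iii) For an admissible $\varphi$, set $w_i=e^{\varphi(X_i)}$. The strong law implies that, almost surely,
$$
c_N\le U_N(w)\Big(\prod_iw_i\Big)^{-m/N}\ \longrightarrow\ \mathbb E\big[h\,e^{\varphi(X_1)+\dots+\varphi(X_m)}\big].
$$
Applying this to a minimizing sequence of functions $\varphi$ proves the first claim. If $h$ is non-degenerate, let $\varphi_0=\mathbb 1_{\{h_1>\theta\}}-\mathbb P[h_1(X_1)>\theta]$ and $\varphi=-s\varphi_0$. The limit above equals $\theta$ at $s=0$, and its derivative at $s=0$ is $-m\,\mathbb E[(h_1(X_1)-\theta)_+]<0$. Hence $c(\mathbb P)<\theta$. $\square$

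### A.2. Proofs of Section 3

The maximal inequality rests on a deterministic lemma. For a fixed $\eta>0$ and a polynomial $p$ with non-negative coefficients, define
$$
F(p)=\inf_{w>0}\ p(w)^\eta\prod_i\frac{e^{w_i-1}}{w_i},
$$
where the product ranges over the variables of $p$.

**Lemma A.2 (Leave-one-out inequality).** *Let $N>\max\{m,m\eta\}$ and $p(w)=\sum_{|I|=m}a_I\prod_{i\in I}w_i$ with $a_I\ge0$. Let $p_{-j}$ be the polynomial in $N-1$ variables obtained by setting $w_j=0$. Then*
$$
\sum_{j=1}^NF(p_{-j})\le(N-m\eta)\,F(p).
$$

*Proof.* If we add $\varepsilon>0$ to all coefficients, then $F(p)$ and $F(p_{-j})$ decrease to their original values as $\varepsilon\downarrow0$, because infima commute. We may thus assume that $a_I\ge\varepsilon$ for all $I$.

The AM–GM inequality then gives $p(w)\ge\varepsilon(\prod_iw_i)^{m/N}$. Up to a constant, the logarithm of the objective is therefore at least $\sum_i\big(w_i-(1-m\eta/N)\log w_i\big)$, which has compact sublevel sets in $\mathbb R^N_{++}$. Hence the infimum is attained at some $w>0$.

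Set $f_j=\eta\,w_j\,\partial_jp(w)/p(w)\in[0,\eta]$. Stationarity gives $w_j=1-f_j$, and Euler's identity gives $\sum_jf_j=m\eta$. As $p$ is affine in $w_j$, the remaining weights satisfy $p_{-j}(w_{-j})=(1-f_j/\eta)\,p(w)$. Using them as a candidate solution yields
$$
F(p_{-j})\le F(p)\,(1-f_j/\eta)^\eta\,w_j\,e^{1-w_j}\le F(p)\,e^{-f_j}(1-f_j)\,e^{f_j}=(1-f_j)\,F(p).
$$
Summing over $j$ proves the lemma. $\square$

*Proof of Theorem 2.* (i) Apply Proposition A.1 to the second infimum in (1), with the polynomials $U_N(w)$ and $\bar w$ and the exponents $\eta$ and $N-m\eta\ge0$. Evaluating the resulting bound at $w=\mathbf 1$ gives $\theta^\eta$.

(ii) Let $N_\star$ be the smallest integer with $N_\star\ge m$ and $N_\star>m\eta$. For $N\ge N_\star$, set
$$
(N)_m=\frac{N!}{(N-m)!},\qquad p_N=(N)_m\,U_N,\qquad M_N=\frac{\Gamma(N+1-m\eta)}{\Gamma(N+1)}\,F(p_N).
$$
The coefficients of $p_N$ are $m!\,h_I$, so $p_{N-1}=(p_N)_{-N}$. Let $\mathcal E_N$ be the $\sigma$-algebra of events that are invariant under permutations of $X_1,\dots,X_N$. These $\sigma$-algebras decrease with $N$, and $M_N$ is $\mathcal E_N$-measurable. For $N>N_\star$, exchangeability and Lemma A.2 give
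$$
\mathbb E[F(p_{N-1})\mid\mathcal E_N]=\frac1N\sum_{j=1}^NF\big((p_N)_{-j}\big)\le\frac{N-m\eta}{N}\,F(p_N),
$$
which means that $\mathbb E[M_{N-1}\mid\mathcal E_N]\le M_N$.

For any $T\ge N_\star$, the sequence $M_T,M_{T-1},\dots,M_{N_\star}$ is thus a non-negative supermartingale conditionally on $\mathcal E_T$. By Ville's inequality,
$$
\mathbb P\Big[\max_{N_\star\le N\le T}M_N\ge z\theta^\eta\Big]\le\mathbb E\Big[\min\Big\{1,\frac{M_T}{z\theta^\eta}\Big\}\Big].
$$
Choosing $w=\mathbf 1$ shows that $M_T\le\hat\theta_T^\eta\,T^{m\eta}\,\Gamma(T+1-m\eta)/\Gamma(T+1)$, and this bound converges almost surely to $\theta^\eta$. By dominated convergence, the probability that $M_N\ge z\theta^\eta$ for some $N\ge N_\star$ is at most $1/z$.

It remains to show that $M_N\ge\kappa_N(\eta)G_N(\eta)$. Set $d=N-m\eta>0$. Writing the weights as $sw$ with $\bar w=1$ and $s>0$, we find
$$
F(p_N)=(N)_m^\eta\,G_N(\eta)\,\inf_{s>0}e^{N(s-1)}s^{-d}=(N)_m^\eta\,G_N(\eta)\,e^{d-N}(N/d)^d .
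$$
Consequently,
$$
M_N=G_N(\eta)\left(\frac{(N)_m}{N^m}\right)^{\eta}\frac{\Gamma(d+1)\,e^dd^{-d}}{\Gamma(N+1)\,e^NN^{-N}} .
$$
By Binet's formula, $\Gamma(x+1)e^xx^{-x-1/2}$ is decreasing in $x>0$. The last fraction is therefore at least $\sqrt{d/N}$. Concavity of the logarithm gives $\log(1-i/N)\ge(m/N)\log(1-i/m)$ for $0\le i<m$, and thus
$$
(N)_m/N^m\ge(m!/m^m)^{m/N}\ge e^{-m(m-1)/N}.
$$
These two estimates complete the proof. $\square$

*Proof of Theorem 3.* Fix $b>1$ and set $r=b/(b-1)$, so that $\log r\ge1/b$. Suppose that $\ell_N(\theta)\ge b$, which implies $\hat\theta_N>0$. The function $\psi_N(\eta)=\log G_N(\eta)-\eta\log\theta$ is then concave as an infimum of affine functions, and $\psi_N(0)=0$. By (3), there exists $\eta^\star\in(0,N/m]$ with $\psi_N(\eta^\star)\ge b$. Concavity and the choice $w=\mathbf 1$ in (1) yield, respectively,
$$
\psi_N(\eta)\ge b\,\eta/\eta^\star\quad\forall\eta\in[0,\eta^\star]\qquad\text{and}\qquad\hat\theta_N\ge\theta\,e^{b/\eta^\star}.\tag{A.1}
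$$

(i) If $\eta^\star\le1$, then $\hat\theta_N\ge\theta e^b$, which has probability at most $e^{-b}$. Otherwise, $r^j<\eta^\star\le r^{j+1}$ for some integer $j\ge0$, and (A.1) gives $\psi_N(r^j)\ge b-1$. For each $j$ with $r^j<N/m$, this event has probability at most $e^{1-b}$ by Theorem 2(i) and Markov's inequality. There are at most $\lceil b\log(N/m)\rceil$ such indices, and a union bound proves (i).

(ii) We first show that every integer $T\ge m$ satisfies
$$
\mathbb P\Big[\max_{m\le N\le T}\ell_N(\theta)\ge b\Big]\le e^{m+1}\,b^{3/2}\log(eT)\,e^{-b}.\tag{A.2}
$$
Suppose that $\ell_N(\theta)\ge b$ for some $N\le T$. If $\eta^\star<r$, then $\hat\theta_N\ge\theta e^{b-1}$. By Doob's inequality for the reverse martingale $(\hat\theta_N)$, this occurs for some $N$ with probability at most $e^{1-b}$.

Otherwise, $r^{j+1}\le\eta^\star<r^{j+2}$ for some integer $j$ with $1\le j+1\le b\log T$. Then (A.1) gives $\psi_N(r^j)\ge b/r^2\ge b-2$. In addition, $mr^j/N\le1-1/b$, so that $\kappa_N(r^j)\ge b^{-1/2}e^{1-m}$. The event in Theorem 2(ii) therefore occurs with $\eta=r^j$ and $z=b^{-1/2}e^{b-m-1}$. A union bound shows that the left-hand side of (A.2) is at most $e^{1-b}+b^{3/2}\log(T)\,e^{m+1-b}$, which proves (A.2).

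Finally, we group the sample sizes by $k=\lfloor a_N\rfloor\ge3$. Every $N$ in the $k$-th group satisfies $\log(eN)\le\alpha e^{k-m-1}$ and $b_N(\alpha)\ge k+4\log k$. Apply (A.2) with $b=k+4\log k\le2.5k$ and with $T$ equal to the largest $N$ in the group. The threshold is thus reached within the group with probability at most $4\alpha k^{-5/2}$. As $\sum_{k\ge3}4k^{-5/2}\le\int_2^\infty4x^{-5/2}\,\mathrm dx<1$, the claim follows. $\square$

*Proof of Proposition 1.* Let $\bar w\le1$ and $L(w)\le b$. Set $d_i=\hat\theta_{N,i}-\hat\theta_N$ and $D=\max_id_i=H_N-\hat\theta_N$. The $d_i$ sum to zero, so $D\ge0$. From $\prod_{i\in I}w_i\ge1+\sum_{i\in I}\log w_i$ we obtain
$$
\hat\theta_N-U_N(w)\le-\frac mN\sum_i\hat\theta_{N,i}\log w_i\le\frac mN\Big(\hat\theta_N\,b-\sum_id_i\log w_i\Big).\tag{A.3}
$$
For $x<1$, define $\phi(x)=(1-x)\log(1-x)+x$. Maximizing $(1-x)\log v-v+1$ over $v>0$ shows that
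$$
-x\log v\le v-1-\log v+\phi(x)\qquad\forall v>0 .
$$
Fix $y>0$ and set $s=1/(D+y)$. As $\phi(0)=\phi'(0)=0$ and $\phi''(x)=1/(1-x)$, we have $\phi(x)\le x^2/(2(1-sD))$ for all $x\le sD$. Apply the preceding inequality with $x=sd_i$ and $v=w_i$, sum over $i$, and use $\sum_i(w_i-1)\le0$. This gives
$$
-\sum_id_i\log w_i\le\frac bs+\frac{sN\hat\sigma_N^2}{2(1-sD)}=Db+yb+\frac{N\hat\sigma_N^2}{2y}.
$$
The infimum over $y>0$ equals $Db+\hat\sigma_N\sqrt{2Nb}$. Substituting it into (A.3) proves (4). The probabilistic statement follows from Theorem 3(ii). $\square$

### A.3. Proofs of Section 4

*Proof of Theorem 4.* If $0<\theta\le t$, then $\ell_N(t)\le\ell_N(\theta)$, and Theorem 3(ii) bounds the probability of stopping by $\alpha$. If the kernel has mean zero, then $\ell_N(t)=0$ almost surely. Hence $\tau_\alpha$ is a level-$\alpha$ test.

Assume from now on that $\theta>t$. The constant $q=(t/\theta)^{1/m}$ is feasible in (5), so $K<\infty$. Every feasible $q$ satisfies $-\mathbb E[\log q]\ge\mathbb E[q-1-\log q]\ge0$. If $K=0$, then a minimizing sequence converges to $1$ in probability, and a subsequence converges almost surely. Fatou's lemma then gives $\theta\le t$, a contradiction. Thus $K>0$.

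*Growth of the likelihood ratio.* We show that for every $\varepsilon\in(0,K)$ there exist $C,\gamma>0$ with
$$
\mathbb P[\ell_N(t)<(K-\varepsilon)N]\le Ce^{-\gamma N}\qquad\forall N\ge m.\tag{A.4}
$$
Fix $B\ge1$ and $\delta\in(0,1)$. Linear combinations of indicators of rectangles are dense in $L^1(\mathbb P^m)$. Hence there is a finite measurable partition $A_1,\dots,A_R$ of $\mathcal X$, with $\pi_r=\mathbb P[A_r]>0$, such that the conditional expectation $h'$ of $h$ given the cells of $X_1,\dots,X_m$ satisfies $\mathbb E|h-h'|\le\delta$. The kernels $h'$ and $(h'-h)_+$ are symmetric and bounded.

Let $\hat\pi_r$ be the empirical frequency of $A_r$. Let $\Omega_N$ be the event that $\hat\pi_r\ge(1-\delta)\pi_r$ for all $r$ and that the U-statistic of $(h'-h)_+$ is at most $2\delta$. By Hoeffding's inequality, the complement of $\Omega_N$ has exponentially small probability.

On $\Omega_N$, let $w$ attain $\ell_N(t)$, and set $v_i=\min\{w_i,B\}$. As $\log(w_i/v_i)\le w_i/B$, we have $L(v)\le\ell_N(t)+N/B$. Let $\bar v_r$ be the average of $v_i$ over the samples in $A_r$, and define $q=\bar v_r\hat\pi_r/\pi_r$ on $A_r$. Then $\mathbb E[q]=\bar v\le1$. As $q$ is constant on cells, we also have
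$$
\mathbb E\Big[h\prod_{i=1}^mq(X_i)\Big]=\frac1{N^m}\sum_{i_1,\dots,i_m\in[N]}h'(X_{i_1},\dots,X_{i_m})\,v_{i_1}\cdots v_{i_m}
\le U_N(v)+2\delta B^m+\frac{m^2B^m\max h'}N .
$$
The last term accounts for the tuples with a repeated index. Because $U_N(v)\le U_N(w)\le t$, the right-hand side is at most $t+3\delta B^m$ for all $N\ge m^2\max h'/\delta$.

Next, the inequality $\log(B/\bar v_r)\ge0$ and Jensen's inequality within each cell give
$$
\sum_r\pi_r\log\frac B{\bar v_r}\le\frac1{1-\delta}\sum_r\hat\pi_r\log\frac B{\bar v_r}\le\frac{\log B+L(v)/N}{1-\delta}.
$$
The function $(1+3\delta B^m/t)^{-1/m}q$ is feasible in (5), and $q\ge(1-\delta)\bar v_r$ on $A_r$. Therefore
$$
K\le\frac{\ell_N(t)/N+1/B+\delta\log B}{1-\delta}-\log(1-\delta)+\frac1m\log\Big(1+\frac{3\delta B^m}t\Big).
$$
If we first choose $B$ large and then $\delta$ small, this implies $\ell_N(t)\ge(K-\varepsilon)N$ on $\Omega_N$ for all large $N$. Enlarging $C$ to cover the remaining $N$ proves (A.4).

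*Upper bound.* Let $N_\alpha\ge m$ be the smallest integer such that $(K-\varepsilon)N\ge b_N(\alpha)$ for all $N\ge N_\alpha$. By the definition of $b_N(\alpha)$, we have $N_\alpha/\log(1/\alpha)\to1/(K-\varepsilon)$ as $\alpha\downarrow0$. By (A.4),
$$
\mathbb E[\tau_\alpha]=\sum_{N\ge0}\mathbb P[\tau_\alpha>N]\le N_\alpha+\sum_{N\ge0}Ce^{-\gamma N}.
$$
The last sum does not depend on $\alpha$. Letting first $\alpha$ and then $\varepsilon$ tend to zero gives the asserted limit.

*Lower bound.* Let $q$ be feasible in (5) with a finite objective value $k$. We construct a distribution $\mathbb Q$ under which $h$ has mean at most $t$, together with a function $\tilde q>0$ such that $\mathbb Q\ge\tilde q\,\mathbb P$ as measures and $-\mathbb E[\log\tilde q]\le k$.

If $x_0$ is a null point, we take $\tilde q=q$ and $\mathbb Q=q\,\mathbb P+(1-\mathbb E[q])\,\delta_{x_0}$.

If $t>c(\mathbb P)$, we choose a bounded centered $\varphi$ with $\mathbb E[h\,e^{\varphi(X_1)+\dots+\varphi(X_m)}]\le t$ and set $q_s=q^{1-s}e^{s\varphi}$ for $s\in[0,1]$. By Hölder's inequality, $q_s$ satisfies the second constraint in (5), and its objective value is $(1-s)k\le k$. The mass $\mathbb E[q_s]$ is continuous in $s$ by dominated convergence. It is at most $1$ for $s=0$ and, by Jensen's inequality, at least $1$ for $s=1$. We take $\tilde q=q_s$ for some $s$ with $\mathbb E[q_s]=1$, and $\mathbb Q=\tilde q\,\mathbb P$.

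Now let $\tau$ be a level-$\alpha$ test. We may assume that $\mathbb E[\tau]<\infty$. As $\log\tilde q$ is integrable, a change of measure, Jensen's inequality and Wald's identity give
$$
\alpha\ge\mathbb Q[\tau<\infty]\ge\mathbb E\Big[\prod_{i=1}^\tau\tilde q(X_i)\Big]\ge\exp\big(\mathbb E[\tau]\,\mathbb E[\log\tilde q]\big)\ge e^{-k\,\mathbb E[\tau]}.
$$
This step is classical; see [2]. Letting $k\downarrow K$ yields $\mathbb E[\tau]\ge\log(1/\alpha)/K$. $\square$
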